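# Maximizing Gross Substitutes Utility and Sums of Two M$^\natural$-Concave Functions under $k$ Budgets: A Faster Scheme and Oracle Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shioura gave a polynomial-time approximation scheme (PTAS) for maximizing a gross substitutes utility, or an M$^\natural$-concave function, under $k$ budgets. He also gave one for the sum of two such functions under one budget. We give a deterministic PTAS for the sum of two M$^\natural$-concave functions, each with its own value oracle, under any fixed number $k$ of budgets. Its running time is $n^{\lfloor k/2\rfloor/\varepsilon}$ times a polynomial whose degree does not depend on $\varepsilon$. We also prove unconditional lower bounds on the number of oracle calls, for fixed $k\ge2$ and $\varepsilon\to0$. For two functions, the coefficient $\lfloor k/2\rfloor$ is optimal when $2\le k\le5$ and within a factor of 2 for larger $k$. For one function, it is optimal when $k=2,3$ and within a factor of 4 for larger $k$.

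*Key words:* discrete concave function; gross substitutes utility; budget constraints; approximation scheme; oracle complexity

## 1. Introduction.

We study the *$k$-budgeted M$^\natural$-concave intersection problem*:

$$(k\text{BM}^\natural\text{I})\qquad \text{Maximize } f(X)=f_1(X)+f_2(X)\quad\text{subject to } X\in\mathcal F_1\cap\mathcal F_2,\ \ c_i(X)\le B_i\ (i=1,\dots,k).$$

Here $\mathcal F_1,\mathcal F_2$ are the independent set families of two matroids on a set $N$ of $n$ items, and $f_j:\mathcal F_j\to\mathbb Q$ is M$^\natural$-concave with $f_j(\emptyset)=0$. Costs and budgets are nonnegative, and $c_i(X)=\sum_{v\in X}c_i(v)$. The case $\mathcal F_2=2^N$, $f_2\equiv0$ is the *$k$-budgeted M$^\natural$-concave maximization problem* ($k$BM$^\natural$M).

**M$^\natural$-concave functions and gross substitutes.** Let $o$ be a dummy symbol, with $X+o=X-o=X$. A function $g$ on the independent sets of a matroid is extended by $-\infty$ to all other sets. It is *M$^\natural$-concave* if the following holds.

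**(EXC)** For all independent $X,Y$ and $u\in X\setminus Y$, there is $v\in(Y\setminus X)\cup\{o\}$ such that
$$g(X)+g(Y)\le g(X-u+v)+g(Y+u-v).$$

By a theorem of Fujishige and Yang [10], the gross substitutes utilities are exactly the M$^\natural$-concave functions that are finite on all of $2^N$. Sums of two M$^\natural$-concave functions cover weighted matroid intersection. They also cover welfare maximization among any number of buyers with gross substitutes utilities [18, Example 2.5].

Each $f_j$ is given by its own value oracle, and $\Phi$ bounds the encoding length of its finite values. After clearing denominators, costs and budgets are integers, and we put $W=\max\{2,B_1,\dots,B_k\}$. We delete every item $v$ such that $\{v\}$ is infeasible or $f(\{v\})\le0$; by submodularity this does not change the optimal value OPT. Put
$$r=\lfloor k/2\rfloor,\qquad f_{\max}=\max_{v\in N}f(\{v\}).$$

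**Previous work.** The main theorem of Shioura [18] is a PTAS for ($k$BM$^\natural$M). It rests on an algorithm that finds a solution of value at least $(1-\varepsilon)\mathrm{OPT}-2kf_{\max}$. His scheme enumerates $n^{\Theta(k^2/\varepsilon)}$ sets, although enumerating only the items of large value would lower the exponent to about $2k/\varepsilon$. His second theorem, which extends Berger et al. [2], is a PTAS for (1BM$^\natural$I). We know of no published PTAS for ($k$BM$^\natural$I) with $k\ge2$.

More is known for linear objectives. With $k$ budgets, Grandoni and Zenklusen [11] gave a PTAS for one matroid, and Chekuri et al. [4] gave a randomized PTAS for two. With one budget, the degree of the running time can be made independent of $\varepsilon$ [6, 7, 9]. With no matroid, Bringmann et al. [3] obtain time $n^{(k-1)/(2\varepsilon)+O(k)}$ by meet in the middle. For that case, Doron-Arad et al. [5] show under Gap-ETH that the exponent must be of order $k/\varepsilon$, up to logarithmic factors.

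**Our main result.** The following theorem extends Shioura's main theorem to sums of two functions and lowers its exponent. Below, $H$ denotes a computable function, and poly denotes a polynomial whose degree is an absolute constant.

**Theorem 1.1.** *For every $k\ge1$ and rational $\varepsilon\in(0,1)$, a $(1-\varepsilon)$-approximate solution of* ($k$BM$^\natural$I) *can be computed deterministically in time*
$$H(k,\varepsilon)\cdot n^{r/\varepsilon}\cdot(\log W)^{k(k+1)}\cdot\mathrm{poly}(n,\Phi,\log W).$$

It follows from the next theorem with $h=\lfloor r/\varepsilon\rfloor$ and $\delta=\varepsilon-r/(h+1)>0$.

**Theorem 1.2.** *For all integers $k\ge1$, $h\ge0$ and rational $\delta\in(0,1)$, a feasible solution $X$ of* ($k$BM$^\natural$I) *with*
$$f(X)\ge(1-\delta)\mathrm{OPT}-r\cdot\min\Big\{f_{\max},\frac{\mathrm{OPT}}{h+1}\Big\}$$
*can be computed deterministically in time $H(k,\delta)\cdot n^{h}\cdot(\log W)^{k(k+1)}\cdot\mathrm{poly}(n,\Phi,\log W)$.*

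With $h=0$, this replaces the coefficient $2k$ of [18] by $\lfloor k/2\rfloor$. The factor $H$ is very large, whereas the additive algorithm of [18] is polynomial in $k$ and $\log(1/\varepsilon)$. Our gain is in the exponent of $n$ and in generality. We do not improve on [3] for linear objectives without matroids.

**Our second result.** For $k\ge2$ put
$$a_k=\frac{\lfloor (r+1)^2/4\rfloor}{r}>\frac r4,\qquad b_k=\max\Big\{\min\{r,2\},\frac r2\Big\}.$$

**Theorem 1.3.** *Fix $k\ge2$ and $\zeta>0$, and consider algorithms, possibly randomized, that succeed with probability at least $1/2$. The following hold even for instances with $\log W=O(\log n)$, where the implied constant may depend on the fixed parameters.*

(i) *For every sufficiently small fixed $\varepsilon$, a $(1-\varepsilon)$-approximation for* ($k$BM$^\natural$M) *needs at least $n^{(a_k-\zeta)/\varepsilon}$ oracle calls in the worst case, for infinitely many $n$. This holds even for matroid rank functions.*

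(ii) *For* ($k$BM$^\natural$I)*, the same bound holds with $b_k$ in place of $a_k$.*

(iii) *Let $0\le\rho<r$. The value $(1-\delta)\mathrm{OPT}-\rho f_{\max}$ cannot be guaranteed for* ($k$BM$^\natural$M)*, for every fixed $\delta>0$, with $O(n^C)$ calls and $C$ independent of $\delta$.*

We have $a_k=r$ for $k=2,3$ and $b_k=r$ for $2\le k\le5$. In these cases the optimal exponent is $(r+o(1))/\varepsilon$ as $\varepsilon\to0$. For larger $k$, a gap of a factor at most 4 or 2 remains. The coefficient of $f_{\max}$ in Theorem 1.2 is optimal for every $k\ge2$.

**Methods and their sources.** As in [3], we discard a few items of an optimal solution to create slack. We arrange that each discarded item serves two budgets. When this cannot be continued, exchanges create the remaining slack at almost no loss.

The exchanges use representative sets, which were applied to budgeted linear problems in [6, 7]. Our construction adapts the branching of Huang and Ward [13] and of [7] to nonlinear functions. Items of small value are handled by local search on Murota's exchange graph [16], with cycles cut into short pieces as in [4, 15].

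The lower bounds express an equation by two budgets [14], pack equations into digits [5], and hide a solution in a matroid [8]. The matroid is built in the manner of Hrushovski [12] and of Balcan and Harvey [1].

**Organization of this paper.** Section 2 collects the tools from discrete convex analysis. Section 3 proves Theorem 1.2, and Section 4 proves Theorem 1.3.

## 2. Preliminaries.

### 2.1 Submodularity.

Put $\mathcal F=\mathcal F_1\cap\mathcal F_2$. M$^\natural$-concavity is preserved by deleting items, by contracting an independent set, and by adding an affine function. M$^\natural$-concave functions are submodular [17, Theorem 6.19]. Hence, for $Z\subseteq X\in\mathcal F$,
$$\sum_{u\in Z}\big(f(X)-f(X-u)\big)\le f(X)-f(X\setminus Z)\le f(Z),\tag{1}$$
and the same holds for $f_1$ and $f_2$.

Call $X\in\mathcal F$ *irredundant* if $f(X)\ge f(X-u)$ for all $u\in X$. By submodularity and (1), each subset $Z$ of an irredundant $X$ is irredundant and satisfies $0\le f(Z)\le f(X)$. To *prune* a set is to replace it by a subset of maximum value. The result is irredundant.

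Let $S=\{e_1,e_2,\dots\}$ be an optimal solution, and put $w(e_l)=f(\{e_1,\dots,e_l\})-f(\{e_1,\dots,e_{l-1}\})$. Since $S$ is irredundant, submodularity gives
$$0\le w(e)\le f(\{e\}),\qquad w(S)=\mathrm{OPT},\qquad f(Z)\ge w(Z)\quad(Z\subseteq S).\tag{2}$$

### 2.2 The exchange graph.

The first lemma is a form of the upper-bound lemma of [16].

**Lemma 2.1.** *Let $g$ be M$^\natural$-concave and finite at $X$ and $Y$. Then $X\triangle Y$ has a partition $\mathcal P$ into singletons and pairs $\{u,v\}$ with $u\in X$, $v\in Y$, such that*
$$g(Y)-g(X)\le\sum_{P\in\mathcal P}\big(g(X\triangle P)-g(X)\big).$$

*Proof.* If $X\ne Y$, apply (EXC), with the roles of $X$ and $Y$ reversed if $X\subset Y$. This gives a singleton or pair $P$ with
$$g(Y)-g(X)\le\big(g(X\triangle P)-g(X)\big)+\big(g(Y\triangle P)-g(X)\big).$$
Now apply induction to $X$ and $Y\triangle P$. □

**Theorem 2.2** ([17, Theorem 8.17]). *Let $g_1,g_2$ be M$^\natural$-concave, and let $Z$ maximize $g_1+g_2$. There is a vector $p$ such that $Z$ maximizes both $g_1-p$ and $g_2+p$.*

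Let $g=g_1+g_2$ be a sum of two M$^\natural$-concave functions, finite at $X$. The *exchange graph* at $X$ has node set $N\cup\{o\}$. For $u\in X\cup\{o\}$ and $v\in(N\setminus X)\cup\{o\}$, not both equal to $o$, it has

- an arc $u\to v$ of length $g_1(X-u+v)-g_1(X)$, and
- an arc $v\to u$ of length $g_2(X-u+v)-g_2(X)$.

Arcs of length $-\infty$ are omitted.

**Lemma 2.3.** *Suppose a closed walk has at most $l$ arcs and length $\omega$. Let $K$ be the set of items it visits. Then some $X'$ with $X\triangle X'\subseteq K$ satisfies $g(X')-g(X)\ge\omega/l$.*

*Proof.* Let $X'$ maximize $g$ among the sets that agree with $X$ outside $K$, and put $\Delta=g(X')-g(X)$. Apply Theorem 2.2 to the functions $Z\mapsto g_j((X\setminus K)\cup Z)$ on $2^K$, and put $p(o)=0$. The increases of $g_1-p$ and of $g_2+p$ from $X$ to $X'$ are nonnegative and sum to $\Delta$, so each is at most $\Delta$. Every arc $x\to y$ of the walk therefore has length at most $\Delta+p(y)-p(x)$. Summing gives $\omega\le l\Delta$. □

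## 3. PTAS for $k$-budgeted M$^\natural$-concave intersection.

We begin with two normalizations. First, replace $(c_i,B_i)$ by $(2c_i,2B_i+1)$. The feasible sets do not change, and each now satisfies $c_i(X)\le B_i-1$.

Second, $f_{\max}\le\mathrm{OPT}\le nf_{\max}$. By trying $O(\log n)$ scalings of $f$, we may assume $1/2\le\mathrm{OPT}\le1$. Each trial is stopped at the stated time bound, and the best feasible output is kept.

Put
$$t=\lceil18/\delta\rceil,\qquad s=25k^2t^5,\qquad q=4st.$$
A quantity is *bounded* if it is at most a computable function of $k$ and $t$. A computation is *efficient* if its time is a bounded multiple of $\mathrm{poly}(n,\Phi,\log W)$.

A *ruler* consists of a scale $\tau_i>0$ and a finite set $\Lambda_i\ni0$ of numbers for each budget $i$. It *locates* an item $v$ if
$$c_i(v)\in\Lambda_i+[0,2k\tau_i]\qquad(i=1,\dots,k).$$
A set $X\in\mathcal F$ *fits* the ruler if $c_i(X)\le B_i-\tau_i/2$ for all $i$.

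The first lemma provides a short list of rulers. The second finds a good solution once a ruler is given.

**Lemma 3.1.** *One can list $H(k,\delta)(\log W)^{k(k+1)}$ rulers, each computed efficiently and with all $|\Lambda_i|$ bounded, with the following property. For every feasible $S$ and every $G\subseteq S$, there are a listed ruler, a set $X$ that fits it, and a set $D\subseteq S\setminus G$ such that*

- *$|D|\le r$ and $f(X)\ge f(S\setminus D)-1/t$;*
- *every item of $X\setminus G$ is located.*

The proof is given in Section 3.2.

**Lemma 3.2.** *Given $h$ and a ruler with all $|\Lambda_i|$ bounded, $O(n^h)$ efficient computations yield a feasible set with the following property. Its value is at least $f(X)-8/t$ for every $X$ that fits the ruler and has at most $h$ items that are not located.*

The proof is given in Section 3.4.

*Proof of Theorem 1.2.* Apply Lemma 3.2 to every listed ruler and return the best set. Let $S$ and $w$ be as in (2), and put $G=\{e\in S\mid w(e)>\mathrm{OPT}/(h+1)\}$. Then $|G|\le h$. With $D$ from Lemma 3.1, the output has value at least
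$$f(S\setminus D)-\frac9t\ \ge\ \mathrm{OPT}-w(D)-\delta\,\mathrm{OPT}.$$
Each of the at most $r$ items of $D$ has weight at most $\min\{f_{\max},\mathrm{OPT}/(h+1)\}$. □

**Remark 3.1.** The factor $(\log W)^{k(k+1)}$ in Theorem 1.1 can be removed if $n^{r/\varepsilon}$ is replaced by $n^{k/\varepsilon+k}$. For each $i$, discard an item of $S\setminus G$ of largest cost $c_i$. Let $\tau_i$ be the larger of that cost and 1, and let $\Lambda_i=\{0\}$. This gives the property in Lemma 3.1 with $|D|\le k$ and at most $(n+1)^k$ rulers.

### 3.1 Representative items.

**Lemma 3.3.** *Suppose every singleton belongs to $\mathcal F$ and has value at most 1. Given a linearly ordered set $C\subseteq N$, one can efficiently compute $R(C)\subseteq C$, of bounded size, with the following property. If $X$ is irredundant, $f(X)\le q$ and $e\in X\cap C$, then there are $e'\in R(C)$ and $X'\in\mathcal F$ with*
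$$e'\preceq e,\qquad e'\in X'\subseteq X-e+e',\qquad f(X')\ge f(X)-4/q.$$

*Proof.* By moving a linear function from $f_2$ to $f_1$, we may assume $f_2(\{v\})=0$ and $f_1(\{v\})\le1$ for all $v$.

*Construction.* For each pair $p_1,p_2\in[-3,1]$ of multiples of $1/q$, we build a binary tree. Put $\varphi_j(U)=f_j(U)-p_j|U|$. Say that $v\notin U$ *$j$-improves* $U\in\mathcal F_j$ if
$$\varphi_j(U-u+v)\ge\varphi_j(U)+1/q\quad\text{for some }u\in U\cup\{o\}.$$

The nodes are pairs $(U_1,U_2)$, and the root is $(\emptyset,\emptyset)$. A node is internal if $\varphi_j(U_j)\le q$ for both $j$ and some item of $C$ both 1-improves $U_1$ and 2-improves $U_2$. We then put the first such item $v$ into $R(C)$. The $j$th child of the node is obtained by replacing $U_j$ with an improved set $U_j-u+v$.

Each tree has depth at most $2q^2+1$. Hence $|R(C)|$ is bounded and the construction is efficient.

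*Analysis.* Put $Y=X-e$ and $\alpha_j=f_j(X)-f_j(Y)$. We have $\alpha_j\le1$ and $\alpha_1+\alpha_2\ge0$, so $\alpha_j\in[-1,1]$. Consider the tree with
$$\alpha_j-2/q<p_j\le\alpha_j-1/q\qquad(j=1,2).$$
For $y\in Y$ let $\mu_j(y)=f_j(Y)-f_j(Y-y)$, and let $\mu_j(o)=0$. Since $Y$ is irredundant, $\mu_1+\mu_2\ge0$. Define the M$^\natural$-concave functions
$$g_j(Z)=f_j(Z)+\mu_{3-j}(Z\cap Y)-p_j|Z\setminus Y|.$$
An item $v\notin Y$ is *$j$-blocked* if $g_j(Y-y+v)\le g_j(Y)$ for all $y\in Y\cup\{o\}$. An item $v\in Y$ is *$j$-blocked* if $\mu_{3-j}(v)\ge-p_j$. The item $e$ is not $j$-blocked, because $\alpha_j>p_j$.

**Claim 1.** *If $U\in\mathcal F_j$ consists of $j$-blocked items, then $\varphi_j(U)\le q$ and $e$ $j$-improves $U$.*

Apply Lemma 2.1 to bound $g_j(U)-g_j(Y)$. A term that only deletes an item $y$ equals $-\mu_1(y)-\mu_2(y)\le0$. Every other term is nonpositive because the inserted item is blocked. Hence
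$$\varphi_j(U)\le g_j(U)\le g_j(Y)\le f(Y)\le q.$$
The first inequality holds because the items of $U\cap Y$ are blocked, and the third is (1) for $f_{3-j}$.

Next, (EXC) for $X,U,e$ gives $u\in(U\setminus X)\cup\{o\}$ with
$$f_j(U-u+e)-f_j(U)\ge f_j(X)-f_j(Y+u).$$
If $u=o$, the right side is $\alpha_j$. Otherwise it is at least $\alpha_j-p_j$, since $u$ is blocked. In both cases $\varphi_j$ increases by at least $\alpha_j-p_j\ge1/q$. This proves Claim 1.

**Claim 2.** *If $v$ is neither 1-blocked nor 2-blocked, then some $X'$ with $v\in X'\subseteq Y+v$ has $f(X')>f(Y)+p_1+p_2$.*

If $v\in Y$, then $p_1+p_2<-\mu_1(v)-\mu_2(v)\le0$, and we take $X'=Y$. Otherwise there are $y_1,y_2\in Y\cup\{o\}$ with
$$f_j(Y-y_j+v)-f_j(Y)-p_j-\mu_{3-j}(y_j)>0\qquad(j=1,2).$$
Consider the exchange graph at $Y$ of the functions $f_j(Z)-p_j|Z\setminus Y|$. The sum of the two left sides is the length of the closed walk $o\to y_1\to v\to y_2\to o$, with any step $o\to o$ omitted. By Lemma 2.3, some $X'\subseteq Y+v$ satisfies $f(X')-(p_1+p_2)|X'\setminus Y|>f(Y)$. This set contains $v$, since $Y$ is irredundant. This proves Claim 2.

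Now descend from the root, keeping every item of $U_j$ $j$-blocked for $j=1,2$. By Claim 1 the current node is internal, and its item $v$ satisfies $v\preceq e$. If $v$ is $j$-blocked, move to the $j$th child. The tree is finite, so we reach an item $e'=v$ to which Claim 2 applies. Finally, $f(Y)+p_1+p_2>f(X)-4/q$. □

### 3.2 Creating slack in two budgets with one item.

We prove Lemma 3.1. Consider a ruler, a set $A\subseteq\{1,\dots,k\}$ of *active* budgets, and $i\in A$. For each $j\notin A$, divide $\Lambda_j+[0,2k\tau_j]$ into $4k^2|\Lambda_j|$ closed intervals of length $\tau_j/(2k)$, possibly overlapping. Each choice of one interval $I_j$ for every $j\notin A$ defines an *$i$-class*
$$C=\{v\in N\mid c_j(v)\in I_j\ (j\notin A),\ \ c_j(v)\le\tau_j\ (j\in A\setminus\{i\})\}.$$
Order each $i$-class by nondecreasing $c_i$, and put
$$\Lambda_i^*=\{0\}\cup\{c_i(v)\mid v\in R(C)\text{ for some $i$-class }C\}.\tag{3}$$
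This set depends only on $i$, $A$, $\tau$ and the sets $\Lambda_j$ with $j\notin A$.

#### 3.2.1 Refining the ruler.

The following procedure depends on $S$ and $G$, and is used only in the analysis. Write $S'=S\setminus(G\cup D)$. Let $L\ge1$ be the least integer with $2^L\ge\max_iB_i$.

**Step 0:** Set $A=\{1,\dots,k\}$ and $D=\emptyset$. Set $\tau_i=2^L$ and $\Lambda_i=\{0\}$ for all $i$.

**Step 1:** Choose $i\in A$ such that $c_i(e)\in\Lambda_i^*+[0,k\tau_i]$ for all $e\in S'$. If there is none, stop.

**Step 2:** Set $\Lambda_i:=\Lambda_i^*$ and then $\tau_i:=\tau_i/2$.

**Step 3:** If some $e\in S'$ and $j\in A\setminus\{i\}$ satisfy $c_i(e)>\tau_i$ and $c_j(e)>\tau_j$, choose one such pair, add $e$ to $D$, and remove $i$ and $j$ from $A$. Otherwise, if $\tau_i=1$, remove $i$ from $A$. Go to Step 1.

The procedure stops after at most $kL$ rounds. At every visit to Step 1 the following hold.

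(a) Every item of $S'$ is located.

(b) $c_j(S\setminus D)\le B_j-\tau_j$ for every $j\notin A$.

(c) No item $e\in S'$ has $c_j(e)>\tau_j$ for two active budgets $j$.

(d) $2|D|\le k-|A|$.

All four hold initially. Property (a) is preserved by the test in Step 1. For (b), a budget $j$ becomes inactive either when an item of cost greater than $\tau_j$ is discarded, or when $\tau_j=1$; in the latter case our first normalization applies. Any violation of (c) created in Step 2 involves $i$, and Step 3 then makes $i$ inactive. Property (d) is immediate from Step 3, and it gives $|D|\le r$.

#### 3.2.2 Slack in the remaining budgets.

When the procedure stops, each $i\in A$ has an item $e_i\in S'$ with
$$c_i(e_i)\notin\Lambda_i^*+[0,k\tau_i].\tag{4}$$
Since $0\in\Lambda_i^*$, we have $c_i(e_i)>k\tau_i$. By (c), the items $e_i$ are distinct. By (a) and (c), $e_i$ lies in some $i$-class $C_i$.

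Start from $S\setminus D$ and treat each $i\in A$ in turn. Prune the current set. If it still contains $e_i$, apply Lemma 3.3 to $C_i$ and $e_i$, obtaining an item $e_i'$ and a new current set. The lemma applies because the current set has at most $k$ items outside $S$, so its value is at most $k+1\le q$. If $e_i$ is no longer present, there is no item $e_i'$, and we read its costs as zero.

Let $X$ be the final set. Then $f(X)\ge f(S\setminus D)-4k/q\ge f(S\setminus D)-1/t$, and for every $j$,
$$c_j(X)\le c_j(S\setminus D)+\sum_{i\in A}\big(c_j(e_i')-c_j(e_i)\big).\tag{5}$$

Suppose $j\notin A$. Each term of the sum is at most $\tau_j/(2k)$, so (b) gives $c_j(X)\le B_j-\tau_j/2$.

Suppose $j\in A$. Each term with $i\ne j$ is at most $\tau_j$. The number $c_j(e_j')$ belongs to $\Lambda_j^*$ and is at most $c_j(e_j)$. By (4), the term with $i=j$ is therefore less than $-k\tau_j$. Hence $c_j(X)\le B_j-\tau_j$.

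Finally, replace $\Lambda_i$ by $\Lambda_i\cup\Lambda_i^*$ for each $i\in A$. The resulting ruler locates every $e_i'$, by the definition of an $i$-class and by (3). With (a), it locates all of $X\setminus G$, and $X$ fits it.

#### 3.2.3 Listing the rulers.

For each budget $i$ that was ever chosen in Step 1, record the triple $(i,A,\tau)$ at the *last* time it was chosen. List these at most $k$ triples in chronological order, and append the final pair $(A,\tau)$.

This record determines the final ruler without knowledge of $S$ or $G$. Start with all $\Lambda_j=\{0\}$, and for each triple in order set $\Lambda_i:=\Lambda_i^*$. Formula (3) uses only the sets $\Lambda_j$ of budgets that were inactive at the recorded time. Those sets never changed afterwards, so they have already been recomputed correctly. The final pair then determines the enlargement at the end of Section 3.2.2.

All scales lie in $\{1,2,4,\dots,2^L\}$, so there are at most
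$$(k+1)\big(k2^k(L+1)^k\big)^{k+1}$$
possible records. We compute the ruler of each. This takes at most $2k$ applications of (3), so its sets have bounded size and the computation is efficient. Since $L=O(\log W)$, Lemma 3.1 follows. □

### 3.3 Items of small value.

We first show that a set far from optimal can be improved by a short exchange, and that such an exchange can be found efficiently. Write $z^+=\max\{z,0\}$.

**Lemma 3.4.** *Let $g$ be a sum of two M$^\natural$-concave functions, finite at $X$, and put $M=\sum_{u\in X}(g(X)-g(X-u))^+$. One can efficiently find $X'$ with $|X\triangle X'|\le6t$ and*
$$g(X')-g(X)\ge\frac{\max_Yg(Y)-g(X)-M/t}{12tn}.$$

*Proof.* By dynamic programming, find a longest closed walk with at most $6t$ arcs in the exchange graph at $X$. By enumeration, find the best $X'$ that differs from $X$ only on items of this walk. Then $g(X')\ge g(X)$, so we may assume that the numerator is positive.

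Let $Y$ maximize $g$, and apply Lemma 2.1 to both summands. We obtain arcs of total length at least $g(Y)-g(X)$, such that each item of $X\triangle Y$ has one entering and one leaving arc. These at most $2n$ arcs decompose into directed cycles.

To *cut* at $u\in X$ is to replace the passage $x\to u\to x'$ by $x\to u\to o$ and $o\to u\to x'$. This lowers the total length by $g(X)-g(X-u)$. In each cycle with at least $t$ nodes in $X$, number those nodes consecutively. Cut at all nodes in one residue class modulo $t$, choosing the class that loses the least length. The total loss is at most $M/t$.

Splitting at $o$ now gives at most $2n$ closed walks. Each visits $X$ at most $2t$ times and alternates between $X$ and $N\setminus X$ away from $o$. Each therefore has at most $4t+2\le6t$ arcs. One of them has length at least $(g(Y)-g(X)-M/t)/(2n)$, and Lemma 2.3 gives the claim. □

**Lemma 3.5.** *Consider an instance of* ($k$BM$^\natural$I) *with positive budgets, optimal value $V\le1$, and $f(\{v\})\le1/s$ for all $v$. A feasible set of value at least $V-7/t$ can be computed efficiently.*

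*Proof.* Scale all budgets to 1 and put $K=24kt^4$. Take an optimal solution, with weights $w$ as in (2). For each budget, remove the $K$ most expensive items of this solution, or all of them if there are fewer. Every item of the remaining set $S_1$ has all costs at most $1/K$.

Maximize $w^\top x$ over $x\in[0,1]^{S_1}$ subject to $c_i^\top x\le1-1/t$ for all $i$. The optimum is at least $(1-1/t)w(S_1)$, and an optimal vertex has at most $k$ fractional coordinates. Rounding down gives a set $Y\subseteq S_1$ with
$$c_i(Y)\le1-1/t\quad(i=1,\dots,k),\qquad f(Y)\ge V-\frac1t-\frac{k(K+1)}s\ge V-\frac2t.$$

The algorithm deletes all items that have some cost above $1/K$. It then uses the potential
$$\Pi(X)=f(X)-\sum_i\psi(c_i(X)),\qquad \psi(z)=4t^2\big((z-1+1/t)^+\big)^2.$$
Start with $X=\emptyset$. At the current set $X$, apply Lemma 3.4 to
$$g(Z)=f(Z)-\sum_i\psi'(c_i(X))\,c_i(Z)-\frac1{kt}\sum_ic_i(Z\triangle X),$$
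which differs from $f$ by an affine function. Move to $X'$ if $g(X')-g(X)\ge1/(12t^2n)$. Otherwise stop and return $X$.

*Progress.* We have $\psi(z+d)\le\psi(z)+\psi'(z)d+4t^2d^2$. For $d=c_i(X')-c_i(X)$,
$$4t^2d^2\le4t^2\cdot\frac{6t}K\,c_i(X\triangle X')=\frac1{kt}\,c_i(X\triangle X').$$
Hence $\Pi(X')-\Pi(X)\ge g(X')-g(X)$. In particular, $\Pi$ stays nonnegative.

*Feasibility.* If $X$ is feasible and $\Pi(X)\ge0$, then $\psi(c_i(X))\le f(X)\le1$, so $c_i(X)\le1-1/(2t)$. A move adds at most $6t/K\le1/(2t)$ to each cost. Thus every visited set is feasible. It follows that $\Pi\le1$ throughout, and there are at most $12t^2n$ moves.

*Value.* If $\psi'(c_i(X))>0$, then $c_i(X)>c_i(Y)$. Therefore
$$g(Y)-g(X)\ge f(Y)-f(X)-2/t.$$
Apply (1) to the items $u\in X$ with $f(X)>f(X-u)$. This gives $\sum_{u\in X}(f(X)-f(X-u))^+\le1$, and so $M\le1+1/t\le2$ in Lemma 3.4. If $f(X)<f(Y)-5/t$, that lemma would provide another move. Hence the output has value at least $f(Y)-5/t\ge V-7/t$. □

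### 3.4 Completing a solution from a ruler.

We prove Lemma 3.2. For each $i$, divide $\Lambda_i+[0,2k\tau_i]$ into $4ks|\Lambda_i|$ closed intervals of length $\tau_i/(2s)$. A choice of one interval for each $i$ defines a *cell*, namely the set of items whose costs lie in the chosen intervals. The number of cells is bounded, and every located item lies in a cell.

For a feasible set $T$ with $f(T)\ge0$, put
$$N_T=\{v\notin T\mid T+v\text{ is feasible}\},\qquad f_T(Z)=f(T\cup Z)-f(T)\quad(Z\subseteq N_T).$$
With budgets $B_i-c_i(T)\ge1$, this is an instance of ($k$BM$^\natural$I) of optimal value at most 1. Let $E_T=\{v\in N_T\mid f_T(\{v\})>1/s\}$.

We grow a search tree from every feasible $T$ with $|T|\le h$ and $f(T)\ge0$. At a node $T$ we do the following.

**Step 1:** Apply Lemma 3.5 to $f_T$ on $N_T\setminus E_T$. Record the union of its output with $T$.

**Step 2:** For each cell $C$, compute $R(C\cap E_T)$ by Lemma 3.3 for $f_T$, using any order. Create a child $T+v$ for each item $v$ obtained.

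We return the best recorded set. Every node is feasible, and the value increases by more than $1/s$ from parent to child. The depth is therefore at most $s$, and each tree has bounded size.

Let $X$ be as in the lemma. We may assume that it has been pruned. Put $X_0=X$, and let $T_0$ be the set of its items that are not located. Then $T_0$ is a root. We follow a path $T_0,T_1,\dots$ and maintain sets $X_d\in\mathcal F$ such that $T_d\subseteq X_d$, all items of $X_d\setminus T_d$ are located, and
$$c_i(X_d)\le c_i(X)+\frac{d\tau_i}{2s}\quad(i=1,\dots,k),\qquad f(X_d)\ge f(X)-\frac{4d}q.\tag{6}$$
Since $d\le s$ and $X$ fits the ruler, $X_d$ is feasible.

At $T=T_d$, prune $X_d\setminus T$ with respect to $f_T$, and call the result $Z$. Suppose $Z$ contains an item $e\in E_T$, and let $C$ be a cell containing $e$. Lemma 3.3 gives $e'\in R(C\cap E_T)$ and $Z'$ with $e'\in Z'\subseteq Z-e+e'$ and $f_T(Z')\ge f_T(Z)-4/q$. Put $T_{d+1}=T+e'$ and $X_{d+1}=T\cup Z'$. Since $e$ and $e'$ share a cell, all the conditions are maintained.

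The path is finite, so at some node $Z\cap E_T=\emptyset$. There, Step 1 records a set of value at least
$$f(T\cup Z)-\frac7t\ \ge\ f(X)-\frac{4s}q-\frac7t\ =\ f(X)-\frac8t.$$
This proves Lemma 3.2 and completes the proof of Theorems 1.1 and 1.2. □

## 4. Lower bounds on the number of oracle calls.

The notation of Section 3 is not used here. A *pattern* consists of

- $\ell$ *blocks* with positive integer weights $p_b$, of total weight $P$;
- $r$ *chains*, each a sequence of distinct blocks;
- positive integers $\theta$ and $h$.

For a set $Z$ of blocks, take from each chain its longest initial segment that avoids $Z$. Let $\Gamma(Z)$ be the union of these segments. We require that
$$p(Z)<\theta\quad\Longrightarrow\quad|\Gamma(Z)|\ge h.\tag{7}$$
The pattern is *simple* if $\ell=r$, all weights are 1, and each block forms a chain by itself.

**Lemma 4.1.** *Fix a pattern and $\gamma\in(0,1)$. There is an integer $J$ such that the following holds for every fixed integer $t>2J/\gamma$ and all large $n$ divisible by $\ell$. There is a family of instances of* ($k$BM$^\natural$I)*, with $\mathrm{OPT}=tP$ and $\log W=O(\log n)$, on which finding a feasible set of value greater than $\mathrm{OPT}-\theta$ with probability at least $1/2$ requires*
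$$\Omega\big(n^{(h-\gamma\ell)t-J-1}\big)$$
*oracle calls. If the pattern is simple, the instances can be taken to be instances of* ($k$BM$^\natural$M) *with a matroid rank function as objective.*

The proof is given in Sections 4.1–4.3.

*Proof of Theorem 1.3.* Given a pattern, take $t=\lceil\theta/(\varepsilon P)\rceil-1$, so that $\varepsilon\,\mathrm{OPT}<\theta$. For small $\varepsilon$, Lemma 4.1 applies and gives the exponent
$$\frac{(h-\gamma\ell)\theta}{P}\cdot\frac1\varepsilon-O(1).$$
Since $\gamma$ is arbitrary, it suffices to find patterns in which $h\theta/P$ is arbitrarily close to $a_k$ or $b_k$.

(i) Take the simple pattern with $\theta=\lfloor(r+1)/2\rfloor$ and $h=r+1-\theta$. Then (7) holds and $h\theta/P=a_k$.

(ii) The case $r=1$ follows from (i). For $r\ge2$ we use two patterns.

First, take $\ell\ge2$ blocks of weight 1. One chain lists all blocks in some order, and the other chains list them in the reverse order. If $|Z|\le1$, then $\Gamma(Z)$ contains every block outside $Z$. So we may take $\theta=2$ and $h=\ell-1$, and $h\theta/P\to2$ as $\ell\to\infty$.

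Second, take $r$ disjoint chains of even length $z$, with weights $z,z-1,\dots,1$ along each. A chain that contributes $x$ blocks to $\Gamma(Z)$ contributes at least $z-x$ to $p(Z)$. Hence $p(Z)+|\Gamma(Z)|\ge rz$, and we may take $\theta=h=rz/2$. Then $h\theta/P=rz/(2z+2)\to r/2$ as $z\to\infty$.

(iii) Take the simple pattern with $\theta=r$ and $h=1$, and let $\gamma=1/(2r)$. Here $f_{\max}=1$. If $\delta<(r-\rho)/(rt)$, the stated guarantee exceeds $\mathrm{OPT}-r$. It therefore requires $\Omega(n^{t/2-J-1})$ calls, and $t$ is arbitrarily large. □

### 4.1 Words and budgets.

Divide $N$ into equal parts $N_b$, one for each block. Put
$$m=\ell t,\qquad Q=\lceil n^{\gamma t}\rceil,\qquad d=\lceil4\ell/\gamma\rceil+1,\qquad J=(1+2^d)^\ell.$$
Note that $J$ does not depend on $t$, and that $J<t\le m$.

**Lemma 4.2.** *For large $n$ there are labels $a:N\to\{1,\dots,Q\}$ such that*

(i) *distinct sets of at most $J$ items have distinct label sums;*

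(ii) *in any set of at most $4m$ items, at most $2^d$ subsets have any given label sum.*

*Proof.* Choose the labels independently and uniformly. Property (i) fails with probability at most $(n+1)^{2J}/Q=o(1)$.

Consider $d+1$ sets whose characteristic vectors are affinely independent. Equality of their sums imposes $d$ independent linear equations on the labels, so it has probability at most $Q^{-d}$. There are at most $n^{4m}2^{4m(d+1)}$ such tuples whose union has at most $4m$ items. Since $\gamma td>4m$, with probability $1-o(1)$ none of them has equal sums.

In that event, the subsets in (ii) lie in an affine space of dimension less than $d$. Such a space projects injectively onto fewer than $d$ coordinates, so it contains at most $2^d$ zero-one vectors. □

Let $y_b$ be a most frequent label sum among the $t$-subsets of $N_b$. The $t$-subsets of $N_b$ with sum $y_b$ are the *words* of $b$. There are $\Omega(n^{(1-\gamma)t})$ of them. By Lemma 4.2(i), distinct words $U,U'$ of one block satisfy $|U\setminus U'|>J$.

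Let $\mathcal S$ consist of the unions of one word from every block, so that
$$|\mathcal S|=\Omega\big(n^{(1-\gamma)m}\big).\tag{8}$$
Let $\mathcal A$ consist of the unions of $h$ words from distinct blocks. By Lemma 4.2(ii), a set of at most $4m$ items contains at most $J$ members of $\mathcal A$.

Put $M=2tQ+1$. For each chain $(b_1,\dots,b_z)$, define two budgets by
$$c^\pm(v)=M^{z-j}\big(Q\pm a(v)\big)\quad(v\in N_{b_j}),\qquad B^\pm=\sum_{j=1}^zM^{z-j}(tQ\pm y_{b_j}).$$
Items outside the chain have cost zero. If $k$ is odd, add one budget with all costs zero. Then $\log W=O(\log n)$, and every member of $\mathcal S$ satisfies the budgets.

Suppose $X$ satisfies the budgets and meets each of the first $j-1$ blocks of a chain in a word. Put $U=X\cap N_{b_j}$. The numbers $tQ\pm y_b$ are digits in base $M$, so
$$|U|\,Q\pm a(U)\le tQ\pm y_{b_j}.\tag{9}$$
Adding the two inequalities gives $|U|\le t$. If $|U|=t$, they show that $U$ is a word.

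### 4.2 A family of matroids.

For $\mathcal A'\subseteq\mathcal A$, let $\nu(Y)$ be the number of members of $\mathcal A'$ contained in $Y$. Define
$$\mathcal F(\mathcal A')=\big\{X\subseteq N\ \big|\ |X|\le m,\ \ \nu(Y)\le|Y\setminus X|\text{ for all $Y$ with }|Y|\le4m\big\}.$$

**Lemma 4.3.** *$\mathcal F(\mathcal A')$ is the family of independent sets of a matroid.*

*Proof.* The family is closed under taking subsets. It contains $\emptyset$, because $\nu(Y)>0$ and $|Y|\le4m$ imply $|Y|\ge t>J\ge\nu(Y)$.

Let $X,X'$ be members with $|X|<|X'|$. Call $Y$ *tight* if $|Y|\le4m$ and $\nu(Y)=|Y\setminus X|$. A tight set has at most $m+J\le2m$ items, so the union of two tight sets has at most $4m$ items. Since $\nu$ is supermodular and $Y\mapsto|Y\setminus X|$ is modular, this union is again tight.

Suppose no item of $X'\setminus X$ can be added to $X$. Each such item then lies in a tight set, so one tight set $Y$ contains all of $X'\setminus X$. Since $|X'\setminus X|>|X\setminus X'|$, we get $|Y\setminus X'|<|Y\setminus X|=\nu(Y)$. This contradicts $X'\in\mathcal F(\mathcal A')$. □

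Put $\mathcal F_0=\mathcal F(\mathcal A)$. For $S\in\mathcal S$, put $\mathcal F_S=\mathcal F(\{A\in\mathcal A\mid A\not\subseteq S\})$. Then $\mathcal F_0\subseteq\mathcal F_S$, and no set in $\mathcal F_0$ contains a member of $\mathcal A$.

We also have $S\in\mathcal F_S$. Indeed, if $Y$ contains a member of $\mathcal A$ that is not contained in $S$, then $Y$ contains a word different from the word of $S$ in that block. Hence $|Y\setminus S|>J$.

The *instance $S$* has the budgets of Section 4.1 and the functions
$$f_1(X)=\sum_bp_b|X\cap N_b|\ \text{ on }\mathcal F_S,\qquad f_2\equiv0\ \text{ on }\{X\mid |X\cap N_b|\le t\text{ for all }b\}.$$
Both are linear on a matroid, and hence M$^\natural$-concave. The optimal value is $tP$, attained by $S$.

### 4.3 Counting oracle calls.

Say that $X$ *detects* $S$ if $X\in\mathcal F_S\setminus\mathcal F_0$.

Every feasible solution $X$ of the instance $S$ with value greater than $tP-\theta$ detects $S$. To see this, let $Z$ be the set of blocks in which $X$ has fewer than $t$ items. Then $p(Z)<\theta$. By (9) and induction along each chain, $X$ contains a word of every block in $\Gamma(Z)$. By (7), $X$ contains a member of $\mathcal A$, so $X\notin\mathcal F_0$.

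On the other hand, one set detects few members of $\mathcal S$. Suppose $X$ detects $S$. Then $|X|\le m$, and some $Y$ violates the condition defining $\mathcal F_0$ but not the one defining $\mathcal F_S$. This $Y$ has $|Y\setminus X|<J$, and it contains a member of $\mathcal A$ that lies in $S$. Hence $|X\cap S|\ge ht-J$. For fixed $X$, at most $2^mn^{m-ht+J}$ sets $S$ have this property. By (8), they form a fraction
$$O\big(n^{-(h-\gamma\ell)t+J}\big)\tag{10}$$
of $\mathcal S$.

Consider an algorithm that makes at most $\kappa$ calls. Fix its random bits, and run it for at most $\kappa$ calls with $\mathcal F_0$ in place of $\mathcal F_S$. If neither a query nor the output detects $S$, then the run on the instance $S$ is identical and fails. For a uniformly random $S$, the success probability is therefore at most $\kappa+1$ times (10). Success probability $1/2$ forces $\kappa+1=\Omega(n^{(h-\gamma\ell)t-J})$.

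Finally, suppose the pattern is simple. By (9), the budgets already imply $|X\cap N_b|\le t$, so $f_2$ can be omitted. Replace $f_1$ by the rank function of $\mathcal F_S$, which is a gross substitutes utility [18, Example 2.1]. A rank query can be answered with $n$ independence queries. Another $n$ queries turn the output into a feasible independent set of the same value. The bound thus loses at most a factor $n$. This proves Lemma 4.1. □
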